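# A NEARLY OPTIMAL SELF-CONCORDANT BARRIER FOR LINEAR IMAGES OF THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira gave a $(3/2)n$-self-concordant barrier for the $n$-dimensional hypercube. On the hypercube itself no parameter below $n$ is possible. We show that the dependence on $n$ almost disappears when the hypercube is seen through a linear map. For every $d\times n$ matrix $M$ of rank $d$ we construct a barrier on the hypercube, depending on $M$, whose projection is a self-concordant barrier for the zonotope $M[-1,1]^n$ with parameter $128\,d\,(2+\ln(n/d))^2$. Every self-concordant barrier for this zonotope has parameter at least $d$. The value, gradient and Hessian can be approximated deterministically in polynomial time, in the real-number model, although the zonotope may have exponentially many facets and vertices. We apply the barrier to strictly feasible linear programs on the hypercube with $m$ independent equations. From a nearly central point, a long step algorithm finds a feasible $\epsilon$-optimal solution in $O(m\ln^2(2n/m)\ln(2m\mu_0/\epsilon))$ Newton iterations, where $\mu_0$ is the initial path parameter. A short step variant needs $O(\sqrt m\,\ln(2n/m)\ln(2m\mu_0/\epsilon))$.

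**Keywords:** interior point methods, self-concordant barrier, hypercube, zonotope, Lewis weights.

## 1 Introduction

In the theory of Nesterov and Nemirovskii [11], the number of Newton iterations of a path following method is governed by the parameter of a self-concordant barrier. Papa Quiroz and Oliveira [13] proved that $\sum_i(2x_i-1)[\ln x_i-\ln(1-x_i)]$ is such a barrier for $[0,1]^n$, with parameter $3n/2$. They deduced the bound $O(n\ln(n\mu_0/\epsilon))$ for a long step method that minimizes $c^Tx$ over the hypercube subject to $m$ equations $Ax=b$.

The logarithmic barrier for the hypercube has parameter $n$, and this is optimal [11, Proposition 2.3.6]. However, the linear program depends on $x$ only through $(Ax,c^Tx)$, a point of a zonotope of dimension $m+1$. We therefore ask for a barrier on the hypercube whose *projection* has a parameter close to the dimension of the image. Projection never increases the parameter [11, Section 5.1], but for the two barriers just mentioned it leaves the parameter at $n$ or more (Remark 4.2).

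The universal and entropic barriers of a $d$-dimensional convex body have parameter $d$ [2, 4, 8, 11], but they are defined by $d$-dimensional integrals. Efficient constructions with a small parameter began with Vaidya [16]. For a polytope given by $k$ inequalities, Lee and Sidford [7] obtained a computable barrier with parameter $O(d\log^5k)$ from Lewis weights [9]. Song and Zhang [15] recently obtained $O(d\log^2(2dk))$ for linear matrix inequalities of order $k$, and hence for these polytopes. Those results concern *sections* of a cone. A zonotope is a *projection*: for a generic $d\times 2d$ matrix it has exponentially many facets and vertices, so neither it nor its polar has a short description by inequalities. Lee and Sidford also solve linear programs with two-sided bounds, using $O(\sqrt m\log^{13}n)$ linear systems per unit of logarithmic accuracy [7, Theorem 1]. That method is randomized and updates weights along the way. It does not supply a barrier for the zonotope.

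Our main result, Theorem 4.1, is an explicit barrier for every zonotope $M[-1,1]^n\subset\mathbb R^d$, with parameter
$$\nu=128\,d\,(2+\ln(n/d))^2 .$$
For $d=n$ this is $O(n)$, as in [13]. For every $M$ it is optimal up to a factor $O(\ln^2(2n/d))$. To our knowledge, the best earlier parameter for a deterministically and efficiently computable barrier on general zonotopes was $n$.

Several ingredients come from earlier work. Weights of total size $O(d)$, their regularization by an entropy and by a uniform term, and an exponent of logarithmic size all appear in [7]. The function $C$ below is the logarithm of a rank-one Brascamp–Lieb constant, and its optimality condition is the isotropic position studied in [1, 3, 6]. We differentiate along exponential curves of matrices and obtain third derivatives from the velocity of the optimizer alone, as Song and Zhang do [15]. The new ingredient is the saddle function (2.7), in which each weight also sets the scale at which its coordinate passes from one facet of the hypercube to the opposite one. This makes the conjugate of the barrier convex by construction and uniformly self-concordant across those passages.

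Subsections 1.1 and 1.2 collect notation and standard facts. Section 2 defines the barrier, and Section 3 studies its weights and its conjugate. Section 4 proves self-concordance. Section 5 treats the central path, and Section 6 shows how to evaluate the barrier. Section 7 gives the path following algorithm and its complexity.

### 1.1 Notation

1. $Q=[-1,1]^n$ and $Q^0=(-1,1)^n$. The map $x\mapsto 2x-(1,\dots,1)$ carries the hypercube of [13] onto $Q$.
2. $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The letter $e$ denotes Euler's number.
3. $S$ always denotes an invertible $d\times d$ matrix, and $K$ a symmetric one.
4. For a positive definite $d\times d$ matrix $N$, we put $D(N)=\operatorname{tr}N-d-\ln\det N\ge0$.

### 1.2 Basic facts on self-concordant functions

A convex $C^3$ function $g$ is *self-concordant* if $|\nabla^3g[v,v,v]|\le2(\nabla^2g[v,v])^{3/2}$ for all $v$. It is a *$\nu$-self-concordant barrier* on an open convex set if, in addition, it tends to infinity at the boundary and $(\nabla g[v])^2\le\nu\,\nabla^2g[v,v]$.

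Let $g$ be self-concordant on $\mathbb R^k$ with positive definite Hessian. Write $\|v\|_\xi=(\nabla^2g(\xi)[v,v])^{1/2}$, let $\|\cdot\|_\xi^*$ be the dual norm, and let $\lambda=\|\nabla g(\xi)\|^*_\xi$ be the Newton decrement. We use the following facts [10, Section 4.1].

- **(S1)** If $r=\|\xi'-\xi\|_\xi<1$, then $(1-r)^2\nabla^2g(\xi)\preceq\nabla^2g(\xi')\preceq(1-r)^{-2}\nabla^2g(\xi)$. Consequently $\|\nabla g(\xi')-\nabla g(\xi)\|_\xi^*\le r/(1-r)$.
- **(S2)** The Newton step damped by the factor $1/(1+\lambda)$ lowers $g$ by at least $\lambda-\ln(1+\lambda)$.
- **(S3)** If $\lambda<1$, then $g$ has a minimizer $\bar\xi$, with $\|\xi-\bar\xi\|_\xi\le\lambda/(1-\lambda)$ and $g(\xi)-g(\bar\xi)\le-\lambda-\ln(1-\lambda)$. After a full Newton step the decrement is at most $\lambda^2/(1-\lambda)^2$.

## 2 Definition of the problem and the new barrier function

The problem that motivates the construction is
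$$c_*=\min\{c^Tx:\ Ax=b,\ x\in Q\}. \tag{2.1}$$
It is used in Sections 5 and 7, under the following conditions.

**Assumptions:**

1. The set $F^0=\{x\in Q^0: Ax=b\}$ is nonempty.
2. $A$ is an $m\times n$ matrix of rank $m\ge1$, and $c$ is not in its row space.
3. No column of $\binom{A}{c^T}$ is zero.

If $c$ is in the row space, every feasible point is optimal. A variable with a zero column can be deleted.

The barrier is defined for any $d\times n$ matrix $M$ of rank $d$. Deleting zero columns does not change $Z=MQ$, so we assume that the columns $a_1,\dots,a_n$ are nonzero. Put
$$\rho=\frac dn,\qquad p=2+\ln\frac nd,\qquad\gamma=\frac p{p+1},\qquad\alpha=64p^2,\qquad\nu=2\alpha d. \tag{2.2}$$
For a weight vector $w>0$ let $W_i=\rho+w_i$ and
$$E(w)=\frac1p\sum_i w_i\Big(\ln\frac{w_i}\rho-1\Big),\qquad C(w)=\sup_S\Big\{\ln|\det S|-\sum_iw_i\ln\|Sa_i\|\Big\}.$$
The new barrier on the hypercube is
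$$B(x)=\inf_{w>0}\Big\{\sum_iW_i\Big(\ln\frac{2W_i}{1-x_i^2}-1\Big)+E(w)+C(w)\Big\},\qquad x\in Q^0, \tag{2.3}$$
and its scaled projection is
$$\Phi(z)=\alpha\inf\{B(x):x\in Q^0,\ Mx=z\},\qquad z\in\operatorname{int}Z=MQ^0. \tag{2.4}$$

We study $\Phi$ through its conjugate. For $u\in\mathbb R$ and $W>0$ set
$$R=\sqrt{u^2+W^2},\qquad t=W+R,\qquad s=u/R,\qquad\beta=W/R,$$
so that $s^2+\beta^2=1$ and $t=(1+\beta)R$. Define
$$h(u,W)=\max_{|x|<1}\Big\{ux-W\Big(\ln\frac{2W}{1-x^2}-1\Big)\Big\}=R-W\ln t .$$
The maximizer $x$ satisfies
$$x=u/t,\qquad ux=R-W,\qquad1-x^2=2W/t. \tag{2.5}$$
Differentiation gives $h_u=u/t$, $h_W=-\ln t$, and
$$\begin{gathered}h_{uu}=\frac1R-\frac1t=\frac{W(1+\beta)}{t^2},\qquad h_{uW}=-\frac st,\qquad h_{WW}=-\frac1R,\\ h_{uuu}=-h_{uu}\frac{s(2+\beta)}t,\quad h_{uuW}=h_{uu}\frac{1-\beta-\beta^2}W,\quad h_{uWW}=\frac{s(1+\beta)}{Rt},\quad h_{WWW}=\frac\beta{R^2}.\end{gathered} \tag{2.6}$$
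For $\theta\in\mathbb R^d$ write $u_i=a_i^T\theta$ and
$$L(\theta,w,S)=\sum_i\big[h(u_i,W_i)+w_i\ln\|Sa_i\|\big]-E(w)-\ln|\det S|. \tag{2.7}$$
Finally, let
$$\Psi(\theta,S)=\max_{w>0}L(\theta,w,S),\qquad G(\theta)=\min_S\Psi(\theta,S).$$
The next section shows that these extrema are attained and that $G$ is the conjugate of $\Phi/\alpha$.

## 3 Geometric properties: isotropic position and duality

The maximization over $w$ splits into $n$ scalar problems of the form
$$\psi(u,\ell)=\max_{w>0}\Big\{h(u,\rho+w)+w\ell-\frac wp\Big(\ln\frac w\rho-1\Big)\Big\}.$$
The derivative of the expression in braces decreases strictly from $+\infty$ to $-\infty$. The maximizer is thus the unique root $w(u,\ell)$ of
$$\ell=\ln t+\frac1p\ln\frac w\rho, \tag{3.1}$$
where $t$ is evaluated at $(u,\rho+w)$. This root is smooth in $(u,\ell)$, and $\psi_\ell=w$. Since $w\le R$, we have
$$\chi:=\frac{\partial w}{\partial\ell}=\Big(\frac1R+\frac1{pw}\Big)^{-1},\qquad\gamma w\le\chi\le pw,\qquad\chi\le R. \tag{3.2}$$
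To a pair $(\theta,S)$ we attach
$$w_i=w(u_i,\ln\|Sa_i\|),\qquad q_i=\frac{Sa_i}{\|Sa_i\|},\qquad N=\sum_iw_iq_iq_i^T\succ0 .$$

The function $\Psi$ depends on $S$ only through $S^TS$. For fixed $S$, the map $K\mapsto S^Te^{2K}S$ is a diffeomorphism onto the positive definite matrices. It is therefore enough to compare $S$ with the matrices $e^KS$.

**Lemma 3.1** *For all $\theta$, $S$ and $K$,*
$$\frac1\gamma\operatorname{tr}N(e^{\gamma K}-I)-\operatorname{tr}K\ \le\ \Psi(\theta,e^KS)-\Psi(\theta,S)\ \le\ \frac1p\operatorname{tr}N(e^{pK}-I)-\operatorname{tr}K. \tag{3.3}$$

**Proof.** By (3.2), the derivative of $\ln w$ with respect to $\ell$ lies in $[\gamma,p]$. Integrating twice gives, for $\eta$ of either sign,
$$\frac w\gamma(e^{\gamma\eta}-1)\le\psi(u,\ell+\eta)-\psi(u,\ell)\le\frac wp(e^{p\eta}-1).$$
For the $i$th term take $\eta=\ln\|e^Kq_i\|$, so that $e^{2\eta}=q_i^Te^{2K}q_i$. As $\gamma\le2\le p$, Jensen's inequality in an eigenbasis of $K$ yields $e^{\gamma\eta}\ge q_i^Te^{\gamma K}q_i$ and $e^{p\eta}\le q_i^Te^{pK}q_i$. Sum over $i$ and use $\ln\det e^K=\operatorname{tr}K$. ■

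**Theorem 3.1** *For each $\theta$ the minimum defining $G(\theta)$ is attained, and the minimizers are exactly the matrices $S$ with $N=I$. The matrix $S^TS$ and the weights $w$ are unique and depend smoothly on $\theta$. They satisfy*
$$\sum_iw_iq_iq_i^T=I,\qquad w_i\le1,\qquad\sum_iw_i=d,\qquad\sum_iW_i=2d. \tag{3.4}$$

**Proof.** Since $N\succ0$, the left side of (3.3) tends to infinity with $\|K\|$. Hence a minimizer exists. The gradient of $K\mapsto\Psi(\theta,e^KS)$ at zero is $N-I$, so $N=I$ at every critical point.

Conversely, if $N=I$, the left side of (3.3) is $\gamma^{-1}\operatorname{tr}(e^{\gamma K}-I-\gamma K)$. This is positive for $K\ne0$ and equals $\gamma\|K\|^2/2+O(\|K\|^3)$. The minimum is therefore unique and nondegenerate, and the implicit function theorem gives smoothness. The remaining relations follow by evaluating $N=I$ on $q_i$ and by taking the trace. ■

Until Section 6, the quantities $w_i,W_i,q_i,R_i,t_i,s_i,\beta_i,\chi_i$ attached to a point $\theta$ are those of a minimizer $S$. We define $x(\theta)\in Q^0$ by $x_i(\theta)=u_i/t_i$.

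**Theorem 3.2** *The function $B$ is finite and convex on $Q^0$ and tends to infinity at its boundary. Moreover,*
$$G(\theta)=\max_{x\in Q^0}\{\theta^TMx-B(x)\},\qquad\nabla G(\theta)=Mx(\theta), \tag{3.5}$$
*and the maximum is attained at $x(\theta)$. For $0\le r<1$,*
$$G(\theta)\ge G(0)+r\|M^T\theta\|_1+2d\ln(1-r^2). \tag{3.6}$$

**Proof.** Let $(w,S)$ be the optimal pair for $\theta$. By Jensen's inequality and (3.4),
$$\sum_iw_i\ln\|e^Kq_i\|\ge\sum_iw_i\,q_i^TKq_i=\operatorname{tr}K .$$
Thus $S$ attains the supremum in $C(w)$. In particular $C(w)$ is finite, and $B<+\infty$.

For an arbitrary weight vector $w'$, the choice $S=I$ gives $C(w')\ge-\sum_iw_i'\ln\|a_i\|$. The terms of order $w_i'\ln w_i'$ in (2.3) dominate the linear ones, so
$$B(x)\ge-\rho\sum_i\ln(1-x_i^2)-\text{const}.$$
This proves finiteness and the boundary behavior. The function $W\ln(W/\xi)$ is jointly convex and decreasing in $\xi>0$, and $1-x_i^2$ is concave. Since $E$ and $C$ are convex, $B$ is a partial infimum of a jointly convex function, hence convex.

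By the definition of $h$,
$$\sup_x\{\theta^TMx-B(x)\}=\sup_{w'}\inf_{S'}L(\theta,w',S')\le G(\theta).$$
The first paragraph shows that $\inf_{S'}L(\theta,w,S')=L(\theta,w,S)=G(\theta)$. So equality holds, and it is attained at the pair $(x(\theta),w)$. The formula for $\nabla G$ follows from $h_u=u/t$ and the stationarity of $L$ in $w$ and $S$.

Finally, $x(0)=0$, so $B(0)=-G(0)$. Using the optimal weights for $\theta=0$ in (2.3), we get $B(x)\le B(0)-2d\ln(1-r^2)$ whenever $\|x\|_\infty\le r$. Inserting $x_i=r\operatorname{sign}u_i$ in (3.5) gives (3.6). ■

## 4 A self-concordant barrier

Fix $\theta$ and its optimal pair $(w,S)$. For $v\in\mathbb R^d$ and symmetric $K$ define
$$\zeta_i=\frac{a_i^Tv}{t_i},\qquad\kappa_i=q_i^TKq_i,\qquad\dot w_i=\chi_i(\kappa_i-s_i\zeta_i), \tag{4.1}$$
and let $\ell_i(\tau)=\ln\|e^{\tau K}q_i\|$. Then $\ell_i'(0)=\kappa_i$ and $\ell_i''(0)=2(\|Kq_i\|^2-\kappa_i^2)\ge0$. Put
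$$T_1=\sum_iW_i(1+\beta_i)\zeta_i^2,\qquad T_2=\sum_i\frac{\dot w_i^2}{R_i},\qquad T_3=\sum_i\frac{\dot w_i^2}{pw_i},\qquad T_4=\sum_iw_i\ell_i''(0).$$
The sum $\mathcal H(v,K)=T_1+T_2+T_3+T_4$ is a quadratic form in $(v,K)$. By (3.2),
$$T_2+T_3=\sum_i\chi_i(\kappa_i-s_i\zeta_i)^2 .$$

**Lemma 4.1** *If $\mathcal H(v,K)\le1$, then $\|K\|^2\le3/2$, and for every $i$,*
$$|\zeta_i|\le e,\qquad|\dot w_i|\le4p\,w_i .$$

**Proof.** From (4.1) and (3.2), $\kappa_i=s_i\zeta_i+\dot w_i/R_i+\dot w_i/(pw_i)$. The Cauchy–Schwarz inequality gives
$$\kappa_i^2\le\Big[\frac{s_i^2}{W_i(1+\beta_i)}+\frac1{R_i}+\frac1{pw_i}\Big]\Big[W_i(1+\beta_i)\zeta_i^2+\frac{\dot w_i^2}{R_i}+\frac{\dot w_i^2}{pw_i}\Big].$$
The first bracket equals
$$\frac{1-\beta_i}{W_i}+\frac{\beta_i}{W_i}+\frac1{pw_i}\le\frac3{2w_i}.$$
Hence $\sum_iw_i\kappa_i^2\le\frac32(T_1+T_2+T_3)$. By (3.4),
$$\|K\|^2=\sum_iw_i\|Kq_i\|^2=\frac{T_4}2+\sum_iw_i\kappa_i^2\le\frac32 .$$

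Next let $\hat v=S^{-T}v$. Equation (3.1) says that $\|Sa_i\|=t_i(w_i/\rho)^{1/p}$, so $q_i^T\hat v=(\rho/w_i)^{1/p}\zeta_i$. Using (3.4) and $p\ge2$,
$$\|\hat v\|^2=\sum_iw_i(q_i^T\hat v)^2=\sum_iw_i^{1-2/p}\rho^{2/p}\zeta_i^2\le\sum_iW_i\zeta_i^2\le T_1\le1 .$$
As $w_i\le1$, it follows that $|\zeta_i|\le\rho^{-1/p}\le e$. Lastly, $|\dot w_i|\le pw_i(\sqrt{3/2}+e)\le4pw_i$. ■

In particular, $\mathcal H(v,\cdot)$ is strictly convex.

**Lemma 4.2** *We have $\nabla^2G(\theta)[v,v]=\min_K\mathcal H(v,K)$. If $K$ is the minimizer, then $\dot w$ is the derivative of the optimal weights in the direction $v$, and*
$$\nabla^3G(\theta)[v,v,v]=\frac{d^3}{d\tau^3}L(\theta+\tau v,\ w+\tau\dot w,\ e^{\tau K}S)\Big|_{\tau=0}.$$

**Proof.** Write $\xi=(w',K')$ and $\Lambda(\tau,\xi)=L(\theta+\tau v,w',e^{K'}S)$. By Theorem 3.1 there is a smooth curve $\xi(\tau)$ through $(w,0)$ with $\Lambda_\xi(\tau,\xi(\tau))=0$ and $\Lambda(\tau,\xi(\tau))=G(\theta+\tau v)$. Stationarity implies
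$$\Lambda(\tau,\xi(0)+\tau\xi'(0))-G(\theta+\tau v)=O\big(\|\xi(0)+\tau\xi'(0)-\xi(\tau)\|^2\big)=O(\tau^4).$$
So the first three derivatives of $G$ may be computed along the tangent line.

For an arbitrary velocity $(\omega,K)$, formulas (2.6) show that the second derivative of $\Lambda(\tau,\xi(0)+\tau(\omega,K))$ at zero is
$$T_1+T_4+\sum_i\Big[2\omega_i(\kappa_i-s_i\zeta_i)-\frac{\omega_i^2}{\chi_i}\Big].$$
Differentiating $\Lambda_\xi(\tau,\xi(\tau))=0$ shows that $\xi'(0)$ is a stationary point of this quadratic function. Stationarity in $\omega$ gives $\omega=\dot w$, and the expression becomes $\mathcal H(v,K)$. Stationarity in $K$ then means that $K$ minimizes $\mathcal H(v,\cdot)$. ■

**Lemma 4.3** *The Hessian of $G$ is positive definite, and*
$$|\nabla^3G(\theta)[v,v,v]|\le16p\,(\nabla^2G(\theta)[v,v])^{3/2}.$$

**Proof.** For $v\ne0$ we have $T_1>0$, because $M$ has rank $d$. This gives the first statement.

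Normalize $v$ so that $\nabla^2G(\theta)[v,v]=1$, and let $K$ be the minimizer in Lemma 4.2. The term $\ln|\det e^{\tau K}S|$ is affine in $\tau$. By (2.6), the third derivative is therefore
$$\begin{aligned}&\sum_iW_i(1+\beta_i)\zeta_i^2\Big[-s_i(2+\beta_i)\zeta_i+3(1-\beta_i-\beta_i^2)\frac{\dot w_i}{W_i}\Big]\\&\quad+\sum_i\frac{\dot w_i^2}{R_i}\Big[3s_i(1+\beta_i)\zeta_i+\beta_i\frac{\dot w_i}{R_i}\Big]+\sum_i\frac{\dot w_i^2}{pw_i}\cdot\frac{\dot w_i}{w_i}+\sum_i\big[w_i\ell_i'''(0)+3\dot w_i\ell_i''(0)\big].\end{aligned}$$
We have $|s_i|\beta_i\le1/2$, $|1-\beta_i-\beta_i^2|\le1$ and $w_i\le W_i\le R_i$. By Lemma 4.1, the first three sums are bounded in absolute value by
$$(2.5e+12p)\,T_1,\qquad(4.5e+4p)\,T_2,\qquad4p\,T_3 .$$

For the last sum, let $X$ be the random variable that takes each eigenvalue of $K$ with probability equal to the squared component of $q_i$ on the corresponding eigenvector. Then $\ell_i(\tau)=\frac12\ln\mathbb E\,e^{2\tau X}$, and
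$$\ell_i''(0)=2\operatorname{Var}X,\qquad\ell_i'''(0)=4\,\mathbb E(X-\mathbb EX)^3 .$$
Since $|X-\mathbb EX|\le2\|K\|$, we get $|\ell_i'''(0)|\le4\|K\|\ell_i''(0)\le5\ell_i''(0)$. The last sum is thus at most $(5+12p)\,T_4$ in absolute value.

Because $p\ge2$, each of the four coefficients is at most $16p$. Finally, $T_1+T_2+T_3+T_4=1$. ■

**Lemma 4.4** *For every $\theta$, $\ \nabla^2G(\theta)[\theta,\theta]\le2d$.*

**Proof.** Take $v=\theta$ and $K=I$. Then $\kappa_i=1$, $T_4=0$, and $s_i\zeta_i=u_i^2/(R_it_i)=1-\beta_i$. Consequently
$$T_1=\sum_iW_i(1-\beta_i),\qquad T_2+T_3=\sum_i\chi_i\beta_i^2\le\sum_iR_i\beta_i^2=\sum_iW_i\beta_i .$$
So $\mathcal H(\theta,I)\le\sum_iW_i=2d$, and Lemma 4.2 applies. ■

**Theorem 4.1** *Let $M$ be a $d\times n$ matrix of rank $d$ without zero columns. The function $\Phi$ defined by (2.4) is a $C^\infty$ self-concordant barrier on the interior of $M[-1,1]^n$, with parameter*
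$$\nu=128\,d\,\Big(2+\ln\frac nd\Big)^2 .$$

**Proof.** Let $z=Mx$ with $x\in Q^0$. Then $z^T\theta\le\|x\|_\infty\|M^T\theta\|_1$. By (3.6) with $r>\|x\|_\infty$, the function $G(\theta)-z^T\theta$ has a minimizer. Together with (3.5) and Lemma 4.3, this shows that $\nabla G$ is a diffeomorphism of $\mathbb R^d$ onto $\operatorname{int}Z$.

Let $z=\nabla G(\theta)$. By (3.5), every $x\in Q^0$ with $Mx=z$ satisfies $B(x)\ge\theta^Tz-G(\theta)$, with equality at $x(\theta)$. Hence
$$\Phi(z)=\alpha B(x(\theta))=\alpha\big(\theta^Tz-G(\theta)\big),$$
that is, $\Phi/\alpha$ is the Legendre transform of $G$. In particular $\Phi$ is smooth and convex. If $z$ tends to the boundary of $Z$, every cluster point of $x(\theta)$ lies on the boundary of $Q$. So $\Phi(z)\to\infty$, by Theorem 3.2.

Write an arbitrary direction as $k=\nabla^2G(\theta)v$. Differentiating $\nabla\Phi(\nabla G(\theta))=\alpha\theta$ gives
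$$\nabla\Phi[k]=\alpha\nabla^2G[\theta,v],\qquad\nabla^2\Phi[k,k]=\alpha\nabla^2G[v,v],\qquad\nabla^3\Phi[k,k,k]=-\alpha\nabla^3G[v,v,v].$$
Since $16p=2\sqrt\alpha$, Lemma 4.3 shows that both $\alpha G$ and $\Phi$ are self-concordant. By the Cauchy–Schwarz inequality and Lemma 4.4,
$$(\nabla\Phi[k])^2\le\alpha^2\cdot2d\cdot\nabla^2G[v,v]=\nu\,\nabla^2\Phi[k,k].\qquad■$$

**Remark 4.1** Every self-concordant barrier for $Z$ has parameter at least $d$. Indeed, the normal cones at the vertices of $Z$ are the regions cut out by the hyperplanes $a_i^\perp$, and by Shannon's theorem [14] at least one such region is simplicial. The corresponding vertex lies on exactly $d$ facets, with independent normals. By [11, Proposition 2.3.6], such a vertex forces a parameter of at least $d$.

**Remark 4.2** Let $\sum_ig(x_i)$ be the barrier of [13] or the logarithmic barrier. In both cases $(g')^2/g''\to1$ at the ends of the interval. The squared dual norm of the gradient of its projection is $\sum_ig'(x_i)^2/g''(x_i)$, where $g'(x_i)=a_i^T\theta$. Let $\theta$ go to infinity along a ray orthogonal to no $a_i$. Then this sum tends to $n$, so the projected barrier has parameter at least $n$.

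## 5 The Central Path

We return to problem (2.1), and take $M=\binom A{c^T}$ and $d=m+1$. For $\mu>0$ the penalized problem is
$$\min\{c^Tx/\mu+B(x):\ x\in F^0\}. \tag{5.1}$$
We solve it in the $m$ dual variables. For $\theta=(y,-1/\mu)$ we have $u=A^Ty-c/\mu$. Put
$$\phi(\theta)=\alpha\big(G(\theta)-b^Ty\big).$$
This function is self-concordant on $\mathbb R^d$. Its gradient with respect to $y$ is $\alpha(Ax(\theta)-b)$.

**Lemma 5.1** *If $\theta=(y,-1/\mu)$ and $\hat x$ is feasible for (2.1), then*
$$c^T\hat x-c_*\le\mu\big(2d+u^T(x(\theta)-\hat x)\big).$$

**Proof.** Let $x^*$ be optimal. Since $A\hat x=Ax^*$,
$$(c^T\hat x-c_*)/\mu=u^T(x^*-\hat x)\le\|u\|_1-u^T\hat x .$$
By (2.5) and (3.4), $\|u\|_1-u^Tx(\theta)=\sum_i(|u_i|-R_i+W_i)\le2d$. ■

**Theorem 5.1** *For each $\mu>0$ the function $y\mapsto\phi(y,-1/\mu)$ has a unique minimizer. If $\theta(\mu)$ is the corresponding point, then $x(\theta(\mu))$ solves (5.1), and*
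$$c^Tx(\theta(\mu))-c_*\le2(m+1)\mu .$$

**Proof.** Take $x^0\in F^0$. Then $b^Ty\le\|x^0\|_\infty\|u\|_1+c^Tx^0/\mu$. As $A$ has full row rank, (3.6) with $r>\|x^0\|_\infty$ shows that $\phi$ is coercive in $y$. It is also strictly convex, so it has a unique minimizer, and there $Ax(\theta)=b$. For $x\in F^0$ we have $\theta^TMx=b^Ty-c^Tx/\mu$, so (3.5) shows that $x(\theta)$ solves (5.1). The last claim is Lemma 5.1. ■

## 6 Evaluation of the Barrier

In this section $M$ is again arbitrary. We work in the real-number model, with elementary functions. Powers of positive definite matrices and roots of the monotone scalar equation (3.1) are treated as primitives. The former come from an eigendecomposition and the latter from bisection in $\ln w$. Rounding errors are not analysed.

The following iteration plays the role of the fixed point iterations for Lewis weights in [5, 12].

**Theorem 6.1** *Fix $\theta$. Let $S_0=I$ and $S_{k+1}=N_k^{-1/p}S_k$, where $N_k$ is the matrix attached to $(\theta,S_k)$. Put $\Delta_k=\Psi(\theta,S_k)-G(\theta)$.*

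1. *We have $\Delta_k\le\frac32D(N_0)\big(1-\frac1{p+1}\big)^k$.*
2. *There is an absolute constant $c_0>0$ with the following property. Suppose $0<\delta\le1$ and $\Delta_k\le c_0\delta^2/(p^4d^2)$. Compute $\tilde x$ and $\tilde{\mathcal H}$ by the formulas for $x(\theta)$ and $\mathcal H$, with $S_k$ in place of the minimizer. If $\nabla^2G(\theta)[v,v]=1$, then*
$$|v^T(M\tilde x-\nabla G(\theta))|\le\delta,\qquad\big|\min_K\tilde{\mathcal H}(v,K)-1\big|\le\delta .$$

**Proof.** Apply (3.3) at $S_k$. The left side has minimum $-D(N_k)/\gamma$, attained at $e^{\gamma K}=N_k^{-1}$. Thus $\Delta_k\le D(N_k)/\gamma$. At $e^{pK}=N_k^{-1}$ the right side equals $-D(N_k)/p$. Hence
$$\Delta_{k+1}\le\Delta_k-\frac\gamma p\Delta_k ,$$
which proves 1.

For 2, let $S$ be a minimizer. Multiplying $S_k$ on the left by an orthogonal matrix changes neither $\tilde x$ nor $\min_K\tilde{\mathcal H}$. So we may assume $S_k=e^JS$ with $J$ symmetric. By (3.3),
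$$\gamma\Delta_k\ge\operatorname{tr}(e^{\gamma J}-I-\gamma J).$$
For small $c_0$ this gives $\eta:=\|J\|=O(\sqrt{\Delta_k})$ and $p\eta\le1$. Each $\ln\|Sa_i\|$ changes by at most $\eta$, and each $q_i$ by $O(\eta)$. By (3.2), each of $w_i,W_i,R_i,t_i,s_i,\beta_i,\chi_i$ changes by a factor $1+O(p\eta)$.

Since $\partial t/\partial W\le2$, we have $|\tilde x_i-x_i|\le|\tilde t_i-t_i|/t_i=O(p\eta)W_i/t_i$. The gradient error is therefore at most
$$O(p\eta)\sum_iW_i|\zeta_i|\le O(p\eta)\sqrt{2dT_1}=O(p\eta\sqrt d).$$

Now take any pair $(v',K)$ with $\mathcal H(v',K)=1$. By Lemma 4.1 the numbers $\zeta_i$, $\kappa_i$ and $\|Kq_i\|$ are $O(1)$, and they change by $O(p\eta)$. Also $\sum_iW_i=2d$ and $\sum_i\chi_i\le pd$. Hence $\tilde{\mathcal H}(v',K)=1+O(p^2d\eta)$. By homogeneity the two forms agree up to this relative error, and so do their minima over $K$. A small enough $c_0$ completes the proof. ■

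An iteration uses $O(nd^2)$ arithmetic operations, $n$ scalar roots and one matrix power. The minimization over $K$ is a linear system in $d(d+1)/2$ unknowns. Comparing (3.1) with its value at $w=\rho$ shows that the initial weights satisfy
$$|\ln(w_i/\rho)|\le p\,\big|\ln\|a_i\|-\ln t(u_i,2\rho)\big| .$$
For rational $M$, it follows that $\ln(2+D(N_0))$ is polynomially bounded in the length of $M$ and in $\ln(2+\|M^T\theta\|_1)$. So $G$ and its first two derivatives are computable in time polynomial in these quantities and in $\ln(1/\delta)$.

**Corollary 6.1** *Let $M$ be rational, $z\in\operatorname{int}Z$, $\pi=\min\{\|x\|_\infty:Mx=z\}$ and $0<\delta<1/10$. In the above model, one can compute $\Phi(z)$ with error $O(\delta)$, $\nabla\Phi(z)$ with error $O(\delta)$ in the dual local norm, and $\nabla^2\Phi(z)$ with relative error $O(\delta)$. The algorithm is deterministic, and its time is polynomial in the length of $M$, in $\ln\frac1{1-\pi}$ and in $\ln\frac1\delta$.*

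**Proof.** Apply Newton's method to the self-concordant function $\alpha(G(\theta)-z^T\theta)$, starting from $\theta=0$. By (3.6) with $r=\pi$, the initial gap is at most $-\nu\ln(1-\pi^2)$. By (S2) and (S3), the decrement falls to $O(\delta)$ within $O(\nu\ln\frac2{1-\pi}+\ln\frac1\delta)$ steps.

The approximate derivatives of Theorem 6.1 suffice for this. With tolerance a small multiple of $\delta/\sqrt\alpha$, they perturb the Newton direction by a small multiple of $\delta(1+\lambda)$ in the local norm. While $\lambda\ge1/10$, a step of local length $1/20$ still lowers the function by an absolute constant. After that, full steps reduce $\lambda$ to $O(\delta)$.

The iterates satisfy $G(\theta)-z^T\theta\le G(0)+1$. So (3.6) with $r=(1+\pi)/2$ gives
$$\|M^T\theta\|_1\le\frac2{1-\pi}\Big(1+2d\ln\frac2{1-\pi}\Big),$$
and each evaluation takes polynomial time. At the last iterate, (S1) and (S3) show that $\alpha(z^T\theta-G(\theta))$, $\alpha\theta$ and $\alpha\nabla^2G(\theta)^{-1}$ are the required approximations. ■

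## 7 Application to Linear Optimization

We keep the setting of Section 5. Local norms are those of $\phi$. At $\theta=(y,-1/\mu)$, let $v=(v_y,0)$ be the Newton direction for minimizing $\phi$ over $y$, and let $\lambda(\theta)=\|v\|_\theta$. As in [13], we count exact Newton iterations.

### 7.1 Properties Near the Central Path

The first lemma recovers an exactly feasible point from an approximate center.

**Lemma 7.1** *Suppose $\lambda=\lambda(\theta)<1/10$. Let $\dot x$ be the derivative of $x(\cdot)$ at $\theta$ in the direction $v$. Then $\hat x=x(\theta)+\dot x$ belongs to $F^0$, and $c^T\hat x-c_*\le3d\mu$.*

**Proof.** We have $M\dot x=\nabla^2G(\theta)v$, so the Newton equation reads $A\dot x=b-Ax(\theta)$. Thus $A\hat x=b$. By (2.6) and Lemma 4.2,
$$\dot x_i=\frac{W_i}{t_i}\Big[(1+\beta_i)\zeta_i-s_i\frac{\dot w_i}{W_i}\Big].$$
Since $\nabla^2G[v,v]=\lambda^2/(8p)^2$, Lemma 4.1 gives
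$$|\dot x_i|\le\frac{W_i}{t_i}\cdot\frac{(2e+4p)\lambda}{8p}\le\lambda\frac{W_i}{t_i}.$$
By (2.5), $1-|x_i(\theta)|\ge W_i/t_i$. Hence $\hat x\in Q^0$. Finally $|u^T\dot x|\le\lambda\sum_iW_i=2d\lambda$, and Lemma 5.1 gives the bound on the objective. ■

**Lemma 7.2** *Suppose $\lambda(\theta)<1/10$ and $0<\sigma\le1$. Let $\mu^+=\mu/(1+\sigma)$. Then*
$$\phi((1+\sigma)\theta)-\phi(\theta(\mu^+))\le\frac9{16}\nu\sigma^2+\frac1{16}+\frac1{100}.$$

**Proof.** Write $\bar\theta=\theta(\mu)$. Only the last component of $\nabla\phi(\bar\theta)$ can be nonzero, and the last component of $\theta(\mu^+)-\bar\theta$ equals that of $\sigma\theta$. By convexity,
$$\phi(\theta(\mu^+))\ge\phi(\bar\theta)+\sigma\nabla\phi(\bar\theta)^T\theta .$$
The quantity to be estimated is therefore at most
$$\big[\phi((1+\sigma)\theta)-\phi(\theta)-\sigma\nabla\phi(\theta)^T\theta\big]+\big[\phi(\theta)-\phi(\bar\theta)\big]+\sigma\big(\nabla\phi(\theta)-\nabla\phi(\bar\theta)\big)^T\theta .$$
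By Lemma 4.4, the second derivative of $r\mapsto\phi(r\theta)$ is at most $\nu/r^2$. So the first term is at most $\nu\sigma^2/2$. By (S3), the second is at most $1/100$, and $\|\theta-\bar\theta\|_\theta\le1/9$. By (S1) and $\|\theta\|_\theta\le\sqrt\nu$, the third is at most $\sigma\sqrt\nu/8\le(\nu\sigma^2+1)/16$. ■

### 7.2 Path-Following Algorithm

**Input:** an accuracy $\epsilon>0$, a step parameter $\sigma\in(0,1]$, and a point $\theta^0=(y^0,-1/\mu_0)$ with $\lambda(\theta^0)<1/10$.

```
θ := θ⁰;  μ := μ₀
while μ > ε/(3d) do                      (outer step)
    θ := (1+σ)θ;  μ := μ/(1+σ)
    while λ(θ) ≥ 1/10 do                 (inner step)
        θ := θ + v/(1+λ(θ))
    end
end
return the point x̂ of Lemma 7.1
```

An exact line search along $v$ may replace the damped step without changing the analysis.

### 7.3 Complexity Analysis

**Theorem 7.1** *Let Assumptions 1–3 hold, and let $\epsilon\le\mu_0$. The algorithm returns $\hat x\in F^0$ with $c^T\hat x-c_*\le\epsilon$ after at most*
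$$(121\,\nu\sigma^2+16)\left\lceil\frac2\sigma\ln\frac{3(m+1)\mu_0}\epsilon\right\rceil$$
*inner steps. This number is*
$$O\Big(m\ln^2\frac{2n}m\,\ln\frac{2m\mu_0}\epsilon\Big)\ \text{ for }\sigma=1,\qquad O\Big(\sqrt m\,\ln\frac{2n}m\,\ln\frac{2m\mu_0}\epsilon\Big)\ \text{ for }\sigma=\nu^{-1/2}.$$

**Proof.** Since $\ln(1+\sigma)\ge\sigma/2$, the second factor bounds the number of outer steps. By (S2), every inner step lowers $\phi$ by at least $0.1-\ln1.1>1/214$. By Lemma 7.2, an outer step thus contains at most $121\nu\sigma^2+16$ inner steps. Lemma 7.1 gives the claim about $\hat x$. Finally, $\nu=O(m\ln^2(2n/m))$. ■

The centered starting point can be replaced by any interior feasible point.

**Theorem 7.2** *Let Assumptions 1–3 hold. Suppose we are given $x^0\in F^0$ with $\|x^0\|_\infty\le1-\delta$, where $\delta>0$, and let $0<\epsilon\le1$. A feasible point $x$ with $c^Tx-c_*\le\epsilon\|c\|_1$ can be found in*
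$$O\Big(\sqrt m\,\ln\frac{2n}m\,\ln\frac{2n}{\epsilon\delta}\Big)$$
*Newton iterations.*

**Proof.** Scale $c$ so that $\|c\|_1=1$, and let $\Gamma=12/(\epsilon\delta)$. Consider
$$\min\{c^Tx+\Gamma\xi:\ Ax+\xi b=0,\ (x,\xi)\in[-1,1]^{n+1}\}.$$
This problem satisfies Assumptions 1–3. Write $\tilde c=(c,\Gamma)$, and let $\rho,\alpha,\nu,\phi$ refer to the new problem. Its right-hand side is zero, so $\nabla\phi(0)=0$.

Take $\theta^0=(0,-1/\mu_0)$ with $\mu_0=20\sqrt{\alpha/(2\rho)}\,\|\tilde c\|$. At $\theta=0$ we have $s_i=0$, $\beta_i=1$ and $t_i=2W_i$. Lemma 4.2 with $K=0$ gives
$$\|\theta^0\|_0^2\le\alpha\sum_i\frac{\tilde c_i^2}{2W_i\mu_0^2}\le\frac1{400}.$$
By (S1), $\lambda(\theta^0)\le\frac1{20}\big(\frac{19}{20}\big)^{-2}<\frac1{10}$. Run the algorithm with $\sigma=\nu^{-1/2}$ and accuracy $\epsilon/2$. Theorem 7.1 gives the stated number of iterations.

Let $(x',\xi)$ be the output and $\eta=1+\xi>0$. If $x^*$ solves (2.1), then $(x^*,-1)$ is feasible for the new problem. Hence
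$$c^Tx'+\Gamma\eta\le c_*+\epsilon/2 ,$$
and so $\eta\le3/\Gamma$. Also $Ax'=(1-\eta)b$. Put $k=\eta/\delta\ge\eta$ and
$$x=\frac{x'+kx^0}{1+k-\eta}.$$
Then $Ax=b$, $\|x\|_\infty\le1$, and $\|x-x'\|_\infty\le2k\le\epsilon/2$. Therefore $c^Tx\le c_*+\epsilon$. ■

## 8 Concluding Remarks

Adapting the barrier to the linear map replaces the parameter $3n/2$ of [13], and the optimal parameter $n$ of the hypercube, by $O(d\ln^2(2n/d))$ on every $d$-dimensional image. The same replacement occurs in the long step bound for linear programs. The self-concordance statement concerns the projection $\Phi$ and its conjugate. We make no such claim for $B$ on the hypercube.

The constants have not been optimized: $\nu$ falls below $n$ only when $n/d$ exceeds about $1.8\cdot10^4$. Each Newton iteration also costs more than one weighted least squares problem, so the iteration bounds do not by themselves improve the running times of [7].

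We leave two questions open. The first is whether the factor $\ln^2(2n/d)$ can be removed while keeping deterministic polynomial evaluation. The second is whether the construction extends to linear images of the matrix interval $0\preceq X\preceq I$, the set proposed for further study in [13].
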